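# Reading a Multiplex Network from Its Consensus: Identifiability of Switching Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a final consensus reveals about the multiplex network that produced it. We consider two undirected layers without self-loops. Agents repeatedly average their opinions for $k$ steps with the first layer's transition matrix $A$, and then for one step with the second layer's matrix $B$. If both layers are connected and non-bipartite, we show that for almost all edge weights, the exact consensus weights for all large $k$ determine precisely $A$ and $ABA$. If the first layer can also be covered by disjoint edges and cycles, both layers are determined. In that case, a network known to have at most $s$ edges is identified by $s-1$ consensus values, for suitable dwell times and almost all known initial opinions. This count is optimal to within one. Under the same assumptions, the consensus values for all large $k$ of almost any single, unobserved initial opinion vector determine the spectra of $A$, $B$, and every $BA^k$.

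## I. Introduction

The outcome of a discussion is often easier to observe than the exchanges that led to it. In the DeGroot model [2] on an undirected network, the outcome says little about the network: it is an average of the initial opinions, weighted by degree. Methods that infer a network from its steady states therefore typically use stubborn or prejudiced agents, who prevent consensus [3], [4].

Shiu and Naghizadeh [1] extend DeGroot averaging to two-layer networks in two ways. Under *merged layers*, agents use a weighted sum of the layers, and the consensus is again a function of the degrees. Under *switching layers*, agents alternate between $k$ steps on the first layer and one step on the second. We call $k$ the dwell time. They show that the switching consensus weights need not lie between those of the two layers, and that the consensus approaches that of the first layer as $k$ grows.

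Motivated by this, we ask the inverse question: *how much of the two layers can be recovered from the way the consensus depends on the dwell time?*

There are two main analytical challenges. First, the data contain a decaying term for every product of eigenvalues of the first layer, and a competing network might assign these terms to different eigenvalues. Second, we want results for each prescribed graph. Sparse graphs, missing self-loops, and row normalization all constrain the spectrum, so properties of generic matrices do not apply automatically.

We address these challenges with an irreducibility result for the random walk on an arbitrary connected graph. For connected, non-bipartite layers with generic weights, we then (i) characterize exactly what the consensus weights reveal. When the first layer can be covered by disjoint edges and cycles, we also (ii) find the number of observations needed, to within one, and (iii) recover the convergence rates from a single topic. Throughout, observations are exact and the set of agents is known. Full proofs are in the appendix.

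**The Main Takeaways.** Merging reveals only degrees, and so does switching between layers with proportional degrees. Under the assumptions above, switching instead reveals every link of the first layer and its relative weight. Under the covering condition it reveals the second layer too. Thus exact degree alignment, which gives the favorable convergence bounds of [1], also conceals the links from an observer of outcomes.

**Related Work.** Our work relates to two lines of literature: (i) network identification, and (ii) spectra of generically weighted graphs.

In the first, the closest results are those of Wai, Scaglione, and Leshem [3], who identify a DeGroot network from steady states induced by stubborn agents, and of Ravazzi, Tempo, and Dabbene [4], who treat the Friedkin–Johnsen model. Both observe a vector of differing final opinions. We observe one common value per discussion. Hidden layers have been studied using random-walk trajectories [5] and observations of expressed opinions [6]. The forward effect of a switching period on consensus is studied in [1], [7]. To our knowledge, the inverse problem has not been considered. Our count of observations adapts the dimension argument of Sontag [8].

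In the second line, generic simplicity of Laplacian spectra on a fixed graph is proved in [9], and generic irreducibility for periodic graph operators with potentials is studied in [10]. We need the stronger property of multiplicative independence, for row-normalized matrices with zero diagonal. Using Galois conjugation to exclude zeros and orthogonality of eigenvectors is an established technique [11], [12].

## II. Preliminaries: Two-layer Networks

*a) The model:* There are $N\ge3$ agents. Layer $\ell\in\{1,2\}$ is a graph $G_\ell$ with a symmetric, nonnegative weight matrix $W_\ell$. The diagonal of $W_\ell$ is zero, and its row sums $d^{(\ell)}_u$ are positive. Dividing each row by its sum gives the transition matrices $A$ and $B$. A connected layer is determined by its transition matrix up to a common scaling of its weights.

We call $(A,B)$ *admissible* if $G_1$ is connected and non-bipartite, that is, if $A$ is primitive. We write $\pi$ for the stationary row vector of $A$.

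*b) Generic weights:* Edge weights are *generic* if they are algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost all weights on given graphs. A minor that vanishes at generic weights vanishes identically, so generic weights maximize the rank among symmetric matrices supported on the graph.

A graph is *coverable* if some vertex-disjoint edges and cycles cover all its vertices. A perfect matching or a Hamiltonian cycle suffices. For generic weights, $A$ is nonsingular exactly when $G_1$ is coverable. Indeed, a nonzero term of $\det W_1$ gives a cover. Conversely, even cycles can be replaced by matchings, and edges and odd cycles have nonsingular weight matrices.

*c) Spectral notation:* The matrix $A$ is self-adjoint for $\langle f,g\rangle_\pi=\sum_u\pi_uf(u)g(u)$. List its nonzero eigenvalues so that
$$1=\lambda_0>|\lambda_1|\ge\dots\ge|\lambda_r|>0,$$
with orthonormal eigenvectors $\phi_0=\mathbf 1,\phi_1,\dots,\phi_r$. Since $\operatorname{tr}A=0$, we have $\lambda_1+\dots+\lambda_r=-1$, and hence $r\ge2$. Put
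$$K=\ker A,\qquad \hat f_i=\langle f,\phi_i\rangle_\pi,\qquad \beta_{ij}=\langle\phi_i,B\phi_j\rangle_\pi,\qquad b_j=\beta_{0j}.$$

## III. Identification under Merged Layers

The merged network has weights $\alpha W_1+(1-\alpha)W_2$, with $\alpha\in(0,1)$. Its consensus is [1]
$$x^m(\infty)=\frac{\sum_u\big(\alpha d^{(1)}_u+(1-\alpha)d^{(2)}_u\big)x_u(0)}{\sum_u\big(\alpha d^{(1)}_u+(1-\alpha)d^{(2)}_u\big)}.$$
Fixing the degrees imposes at most $N$ linear constraints on a layer. Any layer with more than $N$ edges can therefore be deformed without changing the merged consensus for any $\alpha$ or any initial opinions.

## IV. Identification under Switching Layers

### A. Observation Model

Let $(A,B)$ be admissible. We consider dwell times $k\ge N^2$, so that $A^k>0$ by Wielandt's bound [13]. Then $BA^k>0$ has a unique stationary row vector $\nu_k$, which we call the *consensus weights*. The switching dynamics converge to the common value
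$$x^{s,k}(\infty)=\nu_k\,\mathbf x(0).$$
Knowing $\nu_k$ is equivalent to knowing the consensus for every initial opinion vector.

From $\nu_k=\nu_kBA^k$ we obtain $\nu_k\to\pi$ and, for every vector $f$,
$$\nu_kf=\sum_{i=0}^r\hat f_i\,\lambda_i^k\,t_i(k),\qquad t_i(k):=\nu_kB\phi_i\longrightarrow b_i. \tag{1}$$

We make the following assumption on the true network. Competing networks need only be admissible, and may have different edges and non-generic weights.

**Assumption 1.** Both $G_1$ and $G_2$ are connected and non-bipartite, and their edge weights are jointly generic.

### B. Identifiability

We begin with the spectrum of the first layer.

**Proposition IV.1.** *Under Assumption 1, $\prod_{i=1}^r(t-\lambda_i)$ is irreducible over $\mathbb Q(W_1)$. Moreover, if $\prod_{i=1}^r|\lambda_i|^{m_i}=1$ with integers $m_i$, then every $m_i$ is zero.*

*Proof sketch.* A nontrivial factorization would divide the denominators $d^{(1)}_u$ between two factors, which is incompatible with the poles of $\operatorname{tr}A^2$. Multiplicative relations are excluded by degenerating the graph to suitable subgraphs.

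This leads to five checkable conditions.

**Proposition IV.2.** *Under Assumption 1:*

- **(C1)** *The ratios $|\lambda_i/\lambda_j|$, $0\le j<i\le r$, are pairwise distinct.*
- **(C2)** *$\beta_{ij}\ne0$ for $0\le i\le r$ and $1\le j\le r$.*
- **(C3)** *$AB\phi_i$ and $AB\phi_j$ are linearly independent for $1\le j<i\le r$.*
- **(C4)** *No nonempty subset of $\lambda_1,\dots,\lambda_r$ sums to zero.*
- **(C5)** *No edge of $G_1$ has both ends in $\mathcal I:=\{u:\psi(u)\neq0\text{ for some }\psi\in K\}$.*

We can now state our main result.

**Theorem IV.1.** *Let $(A,B)$ satisfy Assumption 1, or more generally be admissible and satisfy (C1)–(C5). Let $(\tilde A,\tilde B)$ be any admissible pair on the same agents, with consensus weights $\tilde\nu_k$.*

1. *We have $\tilde\nu_k=\nu_k$ for all large $k$ if and only if*
$$\tilde A=A\qquad\text{and}\qquad A\tilde BA=ABA.$$
2. *Suppose $A$ is nonsingular, which under Assumption 1 means that $G_1$ is coverable. If $\tilde\nu_k=\nu_k$ for infinitely many $k$, then $(\tilde A,\tilde B)=(A,B)$.*

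*Proof sketch.* Each eigenvector of $\tilde A$ gives an identity between two sequences of the form (1). Comparing decay rates forces it to agree, modulo $K$, with an eigenvector of $A$. Nonnegativity and the zero diagonal remove the remaining ambiguity.

*Intuitive interpretation.* The slowest term of $\nu_k-\pi$ reveals $\lambda_1$ and $\phi_1$. Projecting out that direction exposes $\lambda_2$ and $\phi_2$, and so on. Once $A$ is known, the equations $\nu_kBA^k=\nu_k$ are linear in $B$. Every step on the second layer occurs between two steps on the first, which is why only $ABA$ is visible.

The next two examples show that neither genericity nor coverability can simply be dropped.

**Example IV.1.** If $d^{(2)}$ is proportional to $d^{(1)}$, then $\pi B=\pi$. Hence $\nu_k=\pi$ for all $k$, whatever the links are.

**Example IV.2.** Suppose four agents are leaves of $G_1$ with a common neighbor, and form a 4-cycle in $G_2$. Change the weights around this cycle by $+\epsilon,-\epsilon,+\epsilon,-\epsilon$. The degrees are unchanged. Since the four corresponding rows of $A$ are equal, $BA$ is unchanged too, although $B$ changes.

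### C. Number of Observations

An *observation* consists of a dwell time, a known initial opinion vector in $[0,1]^N$, and the resulting consensus value. We count edges in the two layers separately and add the counts.

**Theorem IV.2.** *For each $N$ and $s$ there are dwell times $k_1<\dots<k_{s-1}$ with the following property. Let $G_1,G_2$ be connected and non-bipartite, with at most $s$ edges in total, and let $G_1$ be coverable. For almost all choices of the weights and of initial vectors $\mathbf x_1,\dots,\mathbf x_{s-1}$, the values $\nu_{k_j}\mathbf x_j$ determine $(A,B)$ among all admissible pairs with at most $s$ edges.*

*Conversely, suppose the graphs have exactly $s$ edges. For any fixed list of at most $s-3$ dwell times and initial vectors, almost every pair on these graphs shares its consensus values with a continuum of other pairs.*

*Proof sketch.* By Theorem IV.1(2), a wrong pair has the correct consensus weights for only finitely many $k$. Each sufficiently late observation therefore removes one dimension from the set of wrong pairs.

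*Intuitive interpretation.* About one discussion per link suffices, even when the positions of the links are unknown. The proof does not bound the size of the dwell times.

### D. Convergence Rates from a Single Topic

Lastly, suppose the initial opinions are the same for every $k$ and are not observed.

For any admissible pair, complete $\phi_0,\dots,\phi_r$ to an orthonormal eigenbasis, with $\lambda_i=0$ for $i>r$. Using indices $1,\dots,N-1$, form the row vector $b$, the matrix $\beta$, the column vector $\hat x$ of coordinates of $\mathbf x(0)$, and $Z=\operatorname{diag}(z_i)$. In this basis $BA^k$ is block triangular, with diagonal blocks $1$ and $\beta Z$, where $z_i=\lambda_i^k$. The row vector $y=(\nu_k\phi_j)_{j\ge1}$ solves $y=(b+y\beta)Z$. Therefore
$$x^{s,k}(\infty)=F(\lambda_1^k,\dots,\lambda_{N-1}^k),\qquad F(z):=\hat x_0+bZ(I-\beta Z)^{-1}\hat x, \tag{2}$$
where the inverse exists because $1$ is a simple eigenvalue of $BA^k$. With $\Delta(z):=\det(I-\beta Z)$, we also have, for every $k\ge0$,
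$$\det(I-uBA^k)=(1-u)\,\Delta(u\lambda_1^k,\dots,u\lambda_{N-1}^k). \tag{3}$$

**Theorem IV.3.** *Let Assumption 1 hold with $G_1$ coverable. Suppose $\hat x_i\ne0$ for all $i\ge1$; this holds for almost every $\mathbf x(0)$, and for every nonconstant rational $\mathbf x(0)$. Suppose an admissible pair $(\tilde A,\tilde B)$ on $N$ agents, started from some fixed initial vector, has the same consensus values for all large $k$. Then $\tilde A$ has the same spectrum as $A$, and $\tilde B\tilde A^k$ has the same spectrum as $BA^k$ for every $k\ge0$.*

*Proof sketch.* Multiplicative independence lets us recover the rational function $F$ from one sequence, up to a monomial substitution. Its denominator $\Delta$ does not cancel, and $\operatorname{tr}\tilde B=0$ forces the substitution to be a permutation.

*Intuitive interpretation.* An observer who sees only where the discussions end can deduce their asymptotic convergence rate, the second largest eigenvalue modulus $\rho_2(BA^k)$.

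## V. Numerical Example

We illustrate (2) and (3) on two triangles. Let $(w_{12},w_{13},w_{23})$ be $(2,1,1)$ in the first layer and $(1,1,2)$ in the second, and let $\mathbf x(0)=(1,0,0)^T$. Then
$$x^{s,k}(\infty)=\frac38-\frac{21z_1+27z_2+32z_1z_2}{288+120z_1+168z_2+64z_1z_2},\qquad z_1=\left(-\tfrac23\right)^k,\quad z_2=\left(-\tfrac13\right)^k.$$
Here the formula holds for all $k\ge0$. At $k=1$ it gives $8/17$, in agreement with the stationary vector $(8,6,3)/17$ of $BA$.

The two bases are the nontrivial eigenvalues of $A$. Substituting $(z_1,z_2)=(-2u/3,-u/3)$ in the denominator gives $288\left(1-\frac{17}{36}u+\frac4{81}u^2\right)$. Hence the nontrivial eigenvalues of $BA$ have sum $17/36$ and product $4/81$.

## VI. Conclusion

For connected, non-bipartite layers with generic weights, the switching consensus weights carry exactly the information in $A$ and $ABA$. If the first layer is coverable, both layers can be identified from about one observation per edge, and almost any single topic determines all the convergence rates.

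These results concern exact data. The informative terms decay exponentially in $k$, and recovery under noise remains to be studied. We also leave open whether polynomially bounded dwell times suffice, and whether one known initial vector determines the layers themselves.

## VII. Appendix

### A. Proof of Proposition IV.1

In the two lemmas below, $G$ is any connected graph on at least three vertices, possibly bipartite. It has generic weights $w$, degrees $d_u$, and transition matrix $A$. We treat the weights as indeterminates.

**Lemma VII.1.** *Let $H$ be a nonempty subgraph of $G$ without isolated vertices, with arbitrary positive weights and transition matrix $A_H$. There is a ring homomorphism from the $\mathbb Q$-algebra generated by the eigenvalues of $A$ to $\mathbb C$ that maps the list of eigenvalues of $A$ onto that of $A_H$, padded with zeros.*

*Proof.* Let $\delta(u)$ be the distance from $u$ to $H$. Keep the given weights on $H$, and give every other edge $uv$ the weight $\epsilon^{1+\delta(u)+\delta(v)}$. As $\epsilon\to0$, the transition matrix tends to a matrix $A^0$. On $H$ it equals $A_H$, and from every other vertex it moves strictly closer to $H$. Its spectrum is therefore that of $A_H$, padded with zeros.

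A polynomial relation over $\mathbb Q$ among the entries of $A$ holds for all positive weights, and hence for $A^0$. Thus $A_{uv}\mapsto A^0_{uv}$ defines a homomorphism on $\mathbb Q[A_{uv}]$. A homomorphism into an algebraically closed field extends to any integral extension [14, Ch. VII, §3]. The eigenvalues are integral over $\mathbb Q[A_{uv}]$, and the extension maps the characteristic polynomial of $A$ to that of $A^0$. ∎

We call this homomorphism *specialization to $H$*.

**Lemma VII.2.** *The eigenvalues of $A$ other than $0,\pm1$, if there are any, are simple and are the roots of a single irreducible polynomial over $\mathbb Q(w)$.*

*Proof.* Let $\chi(t)=\det(tI-A)$, and let $V'$ be the set of vertices with at least two neighbors. The rows of $A$ outside $V'$ are constant, so $\chi\prod_{u\in V'}d_u\in\mathbb Q[w][t]$. The linear forms $d_u$, $u\in V'$, are pairwise non-proportional.

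Suppose $\chi=fg$ with $f,g$ monic. By Gauss's lemma, there is a partition $V'=U\sqcup U'$ such that
$$f\prod_{u\in U}d_u\in\mathbb Q[w][t],\qquad g\prod_{u\in U'}d_u\in\mathbb Q[w][t].$$
Let $p_f$ and $p_g$ be the sums of the squares of their roots. These are polynomials in the coefficients, so their denominators involve only degrees from $U$ and $U'$, respectively. Also,
$$p_f+p_g=\operatorname{tr}A^2=2\sum_{xy\in E(G)}A_{xy}A_{yx}. \tag{4}$$

Suppose both $U$ and $U'$ are nonempty. Since $V'$ induces a connected subgraph, there is an edge $uv$ with $u\in U$ and $v\in U'$. Choose further edges $e$ at $u$ and $e'$ at $v$. In a combination $ad_u+cd_v$, the coefficients of $w_e,w_{e'},w_{uv}$ are $a,c,a+c$. Such a combination cannot equal $w_{uv}$. Nor can it equal another degree $d_x$, as this would require $a,c\ge0$ and $a+c=0$.

Complete $d_u,d_v$ to a system of linear coordinates. Expand (4) as a Laurent series in $d_u,d_v$, over the field generated by the other coordinates. Every other degree is an invertible power series. Hence $p_f$ has no negative powers of $d_v$, and $p_g$ has none of $d_u$, so the coefficient of $(d_ud_v)^{-1}$ on the left is zero. On the right, only $2w_{uv}^2/(d_ud_v)$ contributes to this coefficient, and its contribution is nonzero. This is a contradiction.

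Thus one of $f,g$ has polynomial coefficients. They are bounded on the positive orthant, because the roots lie in $[-1,1]$, and so they are constant. Every monic factorization of $\chi$ into two factors therefore has a factor in $\mathbb Q[t]$.

Monic divisors over $\mathbb Q(w)$ of a polynomial in $\mathbb Q[t]$ are again in $\mathbb Q[t]$. It follows that $\chi$ has at most one monic irreducible factor outside $\mathbb Q[t]$, counted with multiplicity. Specializing to a single edge shows that any factor in $\mathbb Q[t]$ has all its roots in $\{0,\pm1\}$. ∎

*Proof of the proposition.* Since $G_1$ is non-bipartite, Lemma VII.2 gives the first claim. In particular, the Galois group permutes $\lambda_1,\dots,\lambda_r$ transitively. It preserves the lattice
$$\Lambda=\Big\{m\in\mathbb Z^r:\prod_{m_i>0}\lambda_i^{2m_i}=\prod_{m_i<0}\lambda_i^{-2m_i}\Big\},$$
which we must show is zero.

The symmetric matrix $W_1$ has rank $r+1$, so it has a nonzero principal minor of that order. Hence some disjoint edges and odd cycles of $G_1$ cover exactly $r+1$ vertices.

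*Case 1: this collection contains an odd cycle.* Replace that cycle by a matching that misses one of its vertices. The resulting subgraph has rank $r$. Specialization to it sends exactly one eigenvalue $\lambda_p$ to zero. Then $m_p=0$ for every $m\in\Lambda$, since otherwise exactly one side of the relation would vanish. Transitivity gives $\Lambda=0$.

*Case 2: the collection is a matching $M$.* Since $r\ge2$, it has at least two edges. Extend it to a spanning tree $T$ with generic weights. The rank of $T$ lies between those of $M$ and $G_1$, so it equals $r+1$. The nonzero eigenvalues of $T$ are $\pm1,\pm\sigma_1,\dots,\pm\sigma_n$.

By Lemma VII.2, the Galois group for $T$ permutes the $\sigma_a^2$ transitively. Specializing $T$ to $M$ minus one edge sends exactly one pair $\pm\sigma_a$ to zero. The argument of Case 1 shows that the $\sigma_a^2$ are multiplicatively independent.

Now specialize $G_1$ to $T$. One eigenvalue $\lambda_p$ maps to $-1$, and the others map to the pairs $\pm\sigma_a$. For $m\in\Lambda$, the two exponents belonging to each pair must sum to zero. Hence $m_p=\sum_im_i$. By transitivity, every coordinate of $m$ equals this sum. Since $r\ge2$, we get $m=0$. ∎

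### B. Proof of Proposition IV.2

**(C1)** follows from multiplicative independence.

**(C4).** Averaging $\sum_{i\in S}\lambda_i=0$ over the Galois group gives $-|S|/r=0$, so $S$ is empty.

**(C5).** Let $uv$ be an edge of $G_1$ and let $0\neq\psi\in K=\ker W_1$. Add $\epsilon$ to the weight of $uv$. Restricted to $\operatorname{range}(W_1)\oplus\mathbb R\psi$, the resulting quadratic form has determinant $c\,\epsilon\,\psi(u)\psi(v)+O(\epsilon^2)$, with $c\ne0$. Since $W_1$ has maximal rank, $\psi(u)\psi(v)=0$. A vector space is not the union of two proper subspaces, so one of these coordinates vanishes on all of $K$.

**(C2).** First, no $\phi_i$ has a zero entry. For $i\ge1$, a multiple of $\phi_i$ has entries in $\mathbb Q(W_1,\lambda_i)$. If $\phi_i(u)=0$, conjugation gives $\phi_j(u)=0$ for all $1\le j\le r$. Then
$$A_{uu}=\pi_u\sum_{j=0}^r\lambda_j\phi_j(u)^2=\pi_u>0,$$
contrary to the absence of self-loops.

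Let $L$ be the field of real numbers algebraic over $\mathbb Q(W_1)$. It contains the entries of $\pi$ and of all the $\phi_i$. The weights of $G_2$ are algebraically independent over $L$. We claim that
$$yBf\ne0\quad\text{if }y\in L^N\text{ has no zero entry and }f\in L^N\text{ is nonconstant.} \tag{5}$$

Otherwise, $\sum_uy_u(W_2f)_u/d^{(2)}_u=0$ is an identity in the weights of $G_2$. If $u$ has at least two neighbors, $d^{(2)}_u$ is not proportional to any other degree, so it must divide $(W_2f)_u$. Hence $f$ is constant on every neighborhood in $G_2$. Any two vertices of a connected non-bipartite graph are joined by an even walk, so $f$ is constant. This proves (5).

Taking $y_u=\pi_u\phi_i(u)$ and $f=\phi_j$ gives (C2).

**(C3).** We have $AB\phi_j\ne0$, since $\pi AB\phi_j=b_j\ne0$. Dependence would therefore give $B(\phi_i-c\phi_j)\in K$ for some real $c$.

By (C5) and non-bipartiteness, there are two distinct vertices $v,v'\notin\mathcal I$. Evaluating at them gives
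$$c=\frac{(W_2\phi_i)_v}{(W_2\phi_j)_v}=\frac{(W_2\phi_i)_{v'}}{(W_2\phi_j)_{v'}},$$
where the denominators are nonzero linear forms over $L$. The two rational functions have at most the variable $w^{(2)}_{vv'}$ in common, and are homogeneous of degree zero. They are thus constant, so $c\in L$.

The vector $f=\phi_i-c\phi_j\in L^N$ is nonconstant, yet $\pi Bf=\pi ABf=0$. This contradicts (5). ∎

### C. Proof of Theorem IV.1

Suppose first that $\tilde A=A$ and $A\tilde BA=ABA$. We can write $\nu_k=yA$ for some row vector $y$. Then
$$\nu_k\tilde BA^k=y(A\tilde BA)A^{k-1}=\nu_kBA^k=\nu_k,$$
so $\tilde\nu_k=\nu_k$.

For the other claims, suppose $\tilde\nu_k=\nu_k$ on an infinite set $\mathcal T$. All limits below are along $\mathcal T$. Letting $k\to\infty$ shows that $\tilde A$ has stationary vector $\pi$. It is therefore self-adjoint for the same inner product as $A$.

For $f\notin K$, let $\operatorname{ord}f$ be the least $p$ with $\hat f_p\ne0$. By (1), (C1), and (C2),
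$$\nu_kf=0\ \text{ if }f\in K,\qquad \nu_kf\sim\hat f_p\,b_p\,\lambda_p^k\ne0\ \text{ if }\operatorname{ord}f=p. \tag{6}$$

*Step 1: eigenvectors of $\tilde A$.* Let $\tilde A\psi=\mu\psi$, with $\psi\perp\mathbf 1$ and $\psi\notin K$. Then $|\mu|<1$. With $g=\tilde B\psi$, stationarity gives
$$\nu_k\psi=\mu^k\,\nu_kg\qquad(k\in\mathcal T). \tag{7}$$
By (6), $\mu\ne0$ and $g\notin K$. Put $j=\operatorname{ord}\psi$ and $l=\operatorname{ord}g$. Again by (6), $(\mu\lambda_l/\lambda_j)^k$ has a finite nonzero limit. Hence $|\mu|=|\lambda_j/\lambda_l|$, so $l<j$, and this sequence eventually equals a constant $\varepsilon\in\{\pm1\}$.

Suppose $l\ge1$. Expanding (7) by (1) and dividing by $\lambda_j^k$ gives
$$\nu_kh+\sum_{i>j}\hat\psi_i\Big(\frac{\lambda_i}{\lambda_j}\Big)^kt_i(k)-\varepsilon\sum_{n>l}\hat g_n\Big(\frac{\lambda_n}{\lambda_l}\Big)^kt_n(k)=0,$$
where $h=B(\hat\psi_j\phi_j-\varepsilon\hat g_l\phi_l)$. By (C3), $h\notin K$, so the first term is nonzero and has exponential rate $|\lambda_p/\lambda_0|$ for some $p$. The indices $0,j,l$ are distinct. By (C1), all nonzero terms have different rates, and the one with the largest rate cannot be cancelled. This is a contradiction.

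Thus $l=0$, and (7) becomes
$$\nu_k\big(\hat\psi_jB\phi_j-\varepsilon g\big)+\sum_{i>j}\hat\psi_i\Big(\frac{\lambda_i}{\lambda_j}\Big)^kt_i(k)=0.$$
The same comparison gives $\hat\psi_i=0$ for all $i>j$. We conclude that
$$\psi\in\mathbb R\phi_j+K,\qquad\mu=\pm\lambda_j. \tag{8}$$

*Step 2: the first layer in part 1.* Here $\mathcal T$ contains all large integers. Since $(\mu/\lambda_j)^k$ is eventually constant, the sign in (8) is positive. Expand $\phi_j$, $j\ge1$, in an orthonormal eigenbasis of $\tilde A$. By (8), every basis vector that contributes has eigenvalue $\lambda_j$. Hence $\tilde A\phi_j=\lambda_j\phi_j$.

The self-adjoint matrix $E=\tilde A-A$ therefore vanishes on $K^\perp$, and its range lies in $K$. Its rows outside $\mathcal I$ are zero, and by self-adjointness so are its columns outside $\mathcal I$. On $\mathcal I\times\mathcal I$ we have $A=0$ by (C5), so $E$ is entrywise nonnegative. Its row sums are zero, and thus $E=0$.

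*Step 3: the first layer in part 2.* Here $K=0$, so (8) gives $\tilde A\phi_j=\pm\lambda_j\phi_j$ for every $j\ge1$. Both $A$ and $\tilde A$ have trace zero, so the eigenvalues whose signs change sum to zero. By (C4), there are none.

*Step 4: the second layer.* In both parts we now have $\tilde A=A$, and so $\nu_k(\tilde B-B)A^k=0$ on $\mathcal T$. Applying this to $\phi_j$ and using (6) gives $(\tilde B-B)\phi_j\in K$ for $0\le j\le r$. The $\phi_j$ span the range of $A$, so $A(\tilde B-B)A=0$. If $A$ is nonsingular, then $\tilde B=B$. ∎

### D. Proof of Theorem IV.2

We use the following standard facts [15, Ch. 2 and 9]. Projections of semialgebraic sets are semialgebraic and have no larger dimension. The dimension of such a set is at most that of its projection plus the largest fiber dimension. Every semialgebraic set is a finite union of connected semialgebraic analytic manifolds. We set $\dim\emptyset=-\infty$.

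Fix $G_1,G_2$. The pairs $(A,B)$ on these graphs form a manifold of dimension $m=|E(G_1)|+|E(G_2)|-2$. Let $\Theta$ be the subset on which $A$ is nonsingular and (C1)–(C5) hold. It is semialgebraic, and has full measure by Proposition IV.2.

Let $Y$ be the set of $(\theta,\tilde\theta)$, where $\theta\in\Theta$ and $\tilde\theta\ne\theta$ is admissible with at most $s$ edges. Each competing layer can be rescaled freely, so $\dim Y\le m+s-2$. Let $Y_k\subseteq Y$ be the set on which $\nu_k=\tilde\nu_k$. By Theorem IV.1(2), each point of $Y$ lies in only finitely many $Y_k$.

Let $X\subseteq Y$ be nonempty and semialgebraic. Decompose it into finitely many connected analytic manifolds and choose a point in each. For all large $k$, the analytic function $\nu_k-\tilde\nu_k$ is nonzero at every chosen point. Hence $\dim(X\cap Y_k)<\dim X$ for all large $k$.

We can therefore choose $k_1<\dots<k_{s-1}$ successively so that
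$$\dim\Big(Y\cap\bigcap_{j\in J}Y_{k_j}\Big)\le m+s-2-|J|\qquad\text{for all }J\subseteq\{1,\dots,s-1\}.$$
There are finitely many pairs of graphs, so one choice works for all of them.

Consider a point of $Y$ that lies in $Y_{k_j}$ exactly for $j\in J$. The lists $(\mathbf x_1,\dots,\mathbf x_{s-1})$ on which its two pairs give the same values have codimension $s-1-|J|$. So the set of all $(\theta,\tilde\theta,\mathbf x_1,\dots,\mathbf x_{s-1})$ with matching values has dimension at most $m-1+(s-1)N$. Forgetting $\tilde\theta$ gives a null subset of a space of dimension $m+(s-1)N$. This proves the first claim.

For the converse, $m=s-2$, and the observations define an analytic map into a space of dimension at most $s-3$. Its rank is maximal, and hence locally constant, outside a null set. By the constant rank theorem, its fibers there have positive dimension. ∎

### E. Proof of Theorem IV.3

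Here $r=N-1$. If $\mathbf x(0)$ is rational and $\hat x_i=0$ for one $i\ge1$, conjugation gives the same for all $i\ge1$, so $\mathbf x(0)$ is constant. This justifies the assertion about rational vectors.

*Step 1: no cancellation.* Write $F=P/\Delta$, where
$$P(z)=\det\begin{pmatrix}\hat x_0&-bZ\\ \hat x&I-\beta Z\end{pmatrix}.$$
Both $P$ and $\Delta$ have degree at most one in each variable. The same holds for the competitor's polynomials $\tilde P$ and $\tilde\Delta$.

In $\Delta$, the coefficient of $z_i$ is $-\beta_{ii}\ne0$, and that of $z_iz_j$ is $\beta_{ii}\beta_{jj}-\beta_{ij}\beta_{ji}$. The factors in a proper factorization of $\Delta$ would involve disjoint sets of variables. This would force $\beta_{ij}\beta_{ji}=0$ for some $i\ne j$, contrary to (C2). Thus $\Delta$ is irreducible over $\mathbb C$.

If $\Delta$ divided $P$, the degree bounds would make $F$ constant. But the coefficient of $z_i$ in $F$ is $b_i\hat x_i\ne0$. Hence $P$ and $\Delta$ are coprime.

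*Step 2: matching the expansions.* For every $\eta>0$, Taylor expansion of (2) at zero writes the consensus as a finite sum of terms $F_\alpha(\lambda^\alpha)^k$, plus $O(\eta^k)$. The same holds for the competitor. A nonzero finite combination of geometric sequences with distinct real bases of modulus above $\eta$ is not $O(\eta^k)$. So the total coefficient of each nonzero base agrees in the two expansions.

By Proposition IV.1, the monomials $\lambda^\alpha$ are distinct, and the coefficient of $\lambda_i^k$ is $b_i\hat x_i\ne0$. Therefore
$$\lambda_i=\prod_{a=1}^r\tilde\lambda_a^{M_{ia}}$$
for some nonnegative integer matrix $M$. The numbers $\log|\lambda_i|$ are linearly independent over $\mathbb Q$. It follows that $M$ is nonsingular, every $\tilde\lambda_a$ is nonzero, and the $|\tilde\lambda_a|$ are multiplicatively independent. Comparing all coefficients now gives
$$\tilde F(z)=F(z^M),\qquad (z^M)_i:=\prod_az_a^{M_{ia}}.$$

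*Step 3: matching the denominators.* The polynomials $P(z^M)$ and $\Delta(z^M)$ are coprime. Indeed, since $\Delta(0)=1$, a common irreducible factor is not a monomial, and so it vanishes on a hypersurface in $(\mathbb C^*)^r$. The map $z\mapsto z^M$ is finite-to-one there. It would send this hypersurface to a set of dimension $r-1$ on which both $P$ and $\Delta$ vanish, contradicting Step 1.

Hence $\Delta(z^M)$ divides $\tilde\Delta(z)$. Because $M$ is nonsingular, the substitution keeps distinct monomials distinct, and $\Delta(z^M)$ involves every variable. The degree bounds and the constant terms give
$$\tilde\Delta(z)=\Delta(z^M). \tag{9}$$

*Step 4: $M$ is a permutation matrix.* Let $S$ index the rows of $M$ that are standard basis vectors. Since $B$ and $\tilde B$ have zero diagonal, $\operatorname{tr}\beta=\operatorname{tr}\tilde\beta=-1$. Summing the linear coefficients in (9) gives $\sum_{i\in S}\beta_{ii}=-1$.

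We have $\beta_{ii}=\operatorname{tr}(E_iB)$, where
$$E_i=\prod_{0\le j\le r,\ j\ne i}\frac{A-\lambda_jI}{\lambda_i-\lambda_j}$$
is the spectral projection. The polynomial of Proposition IV.1 remains irreducible over the purely transcendental extension $\mathbb Q(W_1,W_2)$. Its Galois group over that field permutes the $\beta_{ii}$ as it permutes the $\lambda_i$. Averaging gives $-|S|/r=-1$, so $|S|=r$.

Thus $M$ is a permutation matrix. After reordering, $\tilde\lambda_i=\lambda_i$ and $\tilde\Delta=\Delta$. Equation (3) now shows that $\tilde B\tilde A^k$ and $BA^k$ have the same spectrum for every $k\ge0$. ∎
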